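# k-fold unions of lines in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Eisenstat's theorem that 2 is the least VC dimension at which k-fold unions can have VC dimension $\Omega(k \log k)$. The lines in the plane attain this bound, by one union bound and the Sauer–Shelah lemma.

Keywords: VC dimension, union of concepts, lines, Sauer–Shelah lemma, epsilon-nets

## 1 Introduction

For a concept class of finite Vapnik–Chervonenkis (VC) dimension, the unions of k concepts have VC dimension $O(k \log k)$ [4, 10]. Eisenstat and Angluin [7] showed that the logarithm is needed for a random class of VC dimension 5, and that it is never needed in VC dimension 1. Eisenstat [6] closed the gap with a class of VC dimension 2. He builds finite classes greedily, analyzes them with random concepts and a tuned potential function, and assembles them into one class.

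The shortest earlier route that we know of comes from work on $\varepsilon$-nets. Pach and Tardos [14] constructed systems of axis-parallel rectangles whose duals have VC dimension 2. Building on this, Kupavskii, Mustafa and Pach [13] gave $\Theta(k \log k)$ rectangles of which every subfamily is exactly the one pierced by some k points. Csikós, Mustafa and Kupavskii [5] used their lemma to obtain the lower bound for halfspaces in dimension at least 4. Like Eisenstat's proof, this route designs a class for each scale and then shows how to realize every subset of a prescribed set.

We avoid both tasks. Our class is the set of all lines in the plane, which plainly has VC dimension at most 2 and serves for all k at once. We realize no prescribed subset. We only observe that k random lines can usually be recovered from the points that they cover in a grid of size $O(k \log k)$. The unions are therefore numerous, and the Sauer–Shelah lemma supplies a large shattered set. The whole proof is in Section 3. Section 4 adds an independent proof, a streamlined form of the rectangle route, for readers who want an explicit shattered set.

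The ingredients are classical. The grid is of the kind used by Elekes [9] in incidence geometry, and recovering sets from their union is the idea behind superimposed codes [12] and Bloom filters [3]. The closest result about lines is the optimal lower bound for $\varepsilon$-nets of Hoshen and Samotij [11], which we discuss in Section 6.

## 2 Definitions

A *class* on a set X is a nonempty family $\mathcal{C}$ of subsets of X, called *concepts*. The *trace* of a concept C on $S \subseteq X$ is $C \cap S$. If every subset of S is the trace of some concept, then $\mathcal{C}$ *shatters* S. We write $\mathrm{VCdim}(\mathcal{C})$ for the supremum of the sizes of shattered sets, and $\mathcal{C}^{k\cup}$ for the class of unions of k concepts of $\mathcal{C}$, not necessarily distinct.

Throughout, $[n] = \{1, \ldots, n\}$, and logarithms without a base are natural.

## 3 Construction

Let $\mathcal{L}$ be the class of all lines in $\mathbf{R}^2$. Our main result is as follows.

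**Theorem 1.** *$\mathrm{VCdim}(\mathcal{L}) \leq 2$, and $\mathrm{VCdim}(\mathcal{L}^{k\cup}) \geq \frac{1}{15} k \log k$ for all sufficiently large k.*

The first assertion is immediate: if some line contains three given points, then no line contains exactly two of them. For the second, we count the traces of $\mathcal{L}^{k\cup}$ on a grid and apply the following standard bound, the only outside result that we use.

**Lemma 2** (Sauer [15], Shelah [16])**.** *A class of VC dimension d on a set of n points has at most $\sum_{i=0}^{d} \binom{n}{i}$ concepts.*

### 3.1 The grid

Put

$$m = \lceil 3 \log k \rceil, \qquad q = \lfloor k/m \rfloor, \qquad G = [m] \times [3k].$$

Since $2^3 > e^2$, we have $2^m \geq k^2$. Take k large enough that $m \geq 4$, $q \geq \sqrt{k}$ and $|G| \leq 10 k \log k$.

Let $\mathcal{A}$ consist of the $2kq$ lines $y = ax + b$ with $a \in [q]$ and $b \in [2k]$. Each of them contains exactly m points of G, because $qm + 2k \leq 3k$. Each point lies on at most q of them, one for each slope.

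### 3.2 Distinct unions

**Lemma 3.** *$\mathcal{L}^{k\cup}$ has at least $q^k$ distinct traces on G.*

*Proof.* Let $\mathcal{R}$ be a uniformly random k-element subset of $\mathcal{A}$. Call a line $L \in \mathcal{A}$ *spurious* if $L \notin \mathcal{R}$ but the lines of $\mathcal{R}$ cover all m points of $L \cap G$.

Fix L. Any other line meets L at most once. So if L is spurious, then $\mathcal{R}$ contains m distinct lines, one through each point of $L \cap G$. There are at most $q^m$ ways to choose such lines from $\mathcal{A}$, and each choice is contained in $\mathcal{R}$ with probability at most $(k/|\mathcal{A}|)^m = (2q)^{-m}$. Hence L is spurious with probability at most $2^{-m} \leq k^{-2}$. The probability that some line is spurious is therefore at most $2kq/k^2 \leq 2/m \leq 1/2$.

When no line is spurious, the trace $G \cap \bigcup \mathcal{R}$ determines $\mathcal{R}$: its members are the lines of $\mathcal{A}$ whose grid points all lie in the trace. The number of traces is thus at least

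$$\frac12 \binom{2kq}{k} \geq \frac12 (2q)^k \geq q^k. \qquad \square$$

### 3.3 Shattering

Let $n = |G|$, and let d be the VC dimension of the class of traces of $\mathcal{L}^{k\cup}$ on G, so that $d \leq \mathrm{VCdim}(\mathcal{L}^{k\cup})$. Lemmas 3 and 2 give

$$k^{k/2} \leq q^k \leq \sum_{i=0}^{d} \binom{n}{i} \leq \sum_{i=0}^{n} \binom{n}{i} 40^{d-i} = 40^d \left(1 + \frac{1}{40}\right)^n \leq 40^d e^{n/40} \leq 40^d k^{k/4}.$$

Consequently $d \geq (k \log k)/(4 \log 40) \geq \frac{1}{15} k \log k$, which proves Theorem 1. □

## 4 An explicit class

Consider the infinite hypercube, whose vertices are the 0–1 sequences with finitely many ones. An edge of *direction* i joins two vertices that differ only in coordinate i, and so has a well-defined value in every other coordinate. The points of our class $\mathcal{P}$ are the edges. Its concepts are the edge sets of finite paths whose directions strictly increase, including the empty path.

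**Theorem 4.** *$\mathrm{VCdim}(\mathcal{P}) \leq 2$, and $\mathrm{VCdim}(\mathcal{P}^{k\cup}) \geq r2^{r-1}$ for all $k \geq 2$, where $r = \lfloor \log_2 k \rfloor$.*

*Proof.* Suppose that a concept contains three edges $e, f, g$, in that order, and let j be the direction of f. Then e and g differ in coordinate j, so every concept containing e and g has an edge of direction j between them. Since directions increase, this edge agrees with g in the coordinates below j and with e in those above j. The same is true of f, so the edge is f. Thus $\{e, g\}$ is not a trace on $\{e, f, g\}$, and no three edges are shattered.

Now let S be any set of edges of the subcube $\{0,1\}^r$. Place a token on each of the $2^r$ vertices. For $i = 1, \ldots, r$ in turn, swap the tokens at the ends of every edge of S of direction i. These edges are disjoint, so each vertex always holds one token. Each token traverses a concept contained in S, and each edge of S is traversed. Hence S is a union of $2^r \leq k$ concepts, and $\mathcal{P}^{k\cup}$ shatters the set of all $r2^{r-1}$ edges of the subcube. □

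The combinatorial structure here is that of Pach and Tardos [14], with edges in place of pairs of sibling rectangles, and the shattering statement parallels the lemma of [13]. The tokens are Friedgut's argument for increasing trails, as told by Winkler [17]. The bound of 2 is the familiar one for unique shortest paths [1].

## 5 VC dimension one

To see that 2 cannot be lowered, we recall a result of Eisenstat and Angluin together with its proof.

**Theorem 5** ([7])**.** *If $\mathrm{VCdim}(\mathcal{C}) \leq 1$, then $\mathrm{VCdim}(\mathcal{C}^{k\cup}) \leq k$ for every $k \geq 1$.*

*Proof.* Suppose that $\mathcal{C}^{k\cup}$ shatters a set of $k+1$ points. Some k concepts cover this set, so one concept contains two of its points, x and y. Each of $\emptyset$, $\{x\}$ and $\{y\}$ is the trace on $\{x, y\}$ of a union of concepts. Having at most one element, it is also the trace of a single concept in that union. So $\mathcal{C}$ shatters $\{x, y\}$, a contradiction. □

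## 6 Discussion

Eisenstat [6, Section 5] tried to embed his class as a family of lines and reported that their algebraic structure seemed to stand in the way. Counting avoids this difficulty, since the shattered set is not chosen in advance. With the general upper bound, Theorem 1 gives $\mathrm{VCdim}(\mathcal{L}^{k\cup}) = \Theta(k \log k)$. The exact values for $k = 2$ and $k = 3$ are 5 and 9 [8]. We have not tried to optimize the constant $1/15$.

Theorem 1 also yields a lower bound for $\varepsilon$-nets. An *$\varepsilon$-net* for a finite planar set P is a subset that meets every line containing at least $\varepsilon|P|$ points of P. For large k, let P be a set of at least $\frac{1}{15} k \log k$ points shattered by $\mathcal{L}^{k\cup}$, and let $N \subseteq P$ have at most $|P|/2$ points. Then $P \setminus N$ is the trace of a union of k lines. One of these lines contains at least $|P|/(2k)$ points of P and misses N. So for $\varepsilon = 1/(2k)$, every $\varepsilon$-net for P has $\Omega(\frac{1}{\varepsilon} \log \frac{1}{\varepsilon})$ points.

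This bound was suggested by Alon [2] and proved by Hoshen and Samotij [11], and we claim no priority for it. We have compared Theorem 1 only with the statement of their result, not with its proof. The methods may overlap, and their point sets may also yield the $\Omega(k \log k)$ bound for lines.
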